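# Mirror Descent in Monotone Graphon Mean Field Games with Mean Field Dependent Transitions: A Counterexample and a Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Mirror Descent (OMD) is known to learn equilibria of strictly monotone graphon mean field games in continuous time, provided that the transition kernel ignores the mean field. Fabian, Cui and Koeppl conjectured that this proviso can be dropped. We disprove the conjecture and determine the order of dependence that OMD tolerates.

Consider graphons with degrees bounded below and normalized Lipschitz rewards. Let $\lambda\le1$ be the modulus of strong monotonicity, and let $\delta$ be the Lipschitz constant of the kernel in the neighborhood distribution. On every rank one graphon, including the constant and power law graphons, and for all small $\lambda$, we construct a game with 22 states, two actions and $\delta=O(\lambda)$ in which the exploitability of OMD stays above a constant independent of $\lambda$. This holds in continuous time and for every sequence of step sizes. Conversely, without a rank restriction, continuous time OMD converges if an equilibrium exists and $\delta\le\lambda/(14T^5)$, where $T$ is the horizon. Finally, for unrestricted $\delta$ and bounded rank one graphons, continuous time OMD in strongly monotone games can reproduce any compact $C^2$ flow without rest points.

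## 1 INTRODUCTION

In many large networks, neighbors affect both what an agent earns and what happens to her next. A computer surrounded by infected machines, for example, is more likely to become infected. Mean field games (MFGs) (Huang et al., 2006; Lasry and Lions, 2007) and their graphon versions (Cui and Koeppl, 2022) make such systems tractable. Fabian et al. (2023) extended them to sparse networks through the $L^p$ graphons of Borgs et al. (2019) and called the resulting games LPGMFGs.

Many learning guarantees for these games rest on monotonicity. Pérolat et al. (2021) proved that continuous time OMD converges in strictly monotone multi-population MFGs, and Fabian et al. (2023, Theorem 5) adapted the result to smoothed step graphons. Later work gave rates for regularized graphon games (Zhang et al., 2023; Dong et al., 2024). Last-iterate guarantees for unregularized games are known for proximal, anchored and Mirror-Prox methods (Isobe et al., 2024; Aydın et al., 2026; Guillou et al., 2026). All of these unregularized results assume a kernel that is independent of the mean field (MF), and Guillou et al. (2026) list the dependent case as future work.

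The cyber security experiments of Fabian et al. (2023) violate this assumption, and OMD converges in them nevertheless. After their Theorem 5, the authors therefore conjecture that the guarantee extends to MF dependent kernels. This is plausible because their monotonicity condition is imposed on total returns. It already accounts for the effect of the MF on the transitions, and it still makes the equilibrium neighborhoods unique.

Known negative results do not settle the question. Mirror descent cycles in zero-sum games (Mertikopoulos et al., 2018), but these are not strictly monotone. Its discrete version can be chaotic (Palaiopanos et al., 2017), but this is caused by large steps. The universality theorem of Andrade et al. (2021) for replicator dynamics and the hardness results of Yardim et al. (2024) concern games without monotonicity. Periodic orbits in strictly monotone concave games were recently found for a different process, the best-response dynamics (arXiv:2612.39751).

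Our contributions are:

1. a counterexample to the conjecture that is strongly monotone, has an arbitrarily weak dependence of the kernel on the MF, and defeats every step size schedule;
2. a convergence theorem for MF dependent kernels, whose condition matches the counterexample on rank one graphons up to a factor depending only on the horizon and the graphon;
3. an exact embedding of compact flows without rest points into OMD for strongly monotone games on bounded rank one graphons.

## 2 $L^p$ GRAPHONS

**Central Concepts.** Let $\mathcal I=[0,1]$. A graphon is a symmetric integrable function $W\colon\mathcal I^2\to[0,\infty)$. Its degree function and total mass are
$$D(\alpha)=\int_{\mathcal I}W(\alpha,\beta)\,d\beta,\qquad \bar D=\int_{\mathcal I}D(\alpha)\,d\alpha .$$
Throughout, we assume $D\ge D_0>0$ and ignore null sets of agents.

**Rank One Graphons.** We say that $W$ has rank one if $W(\alpha,\beta)=D(\alpha)D(\beta)/\bar D$. Examples are $W\equiv1$ and the power law graphons $(1-\vartheta)^2(\alpha\beta)^{-\vartheta}$ with $0<\vartheta<1$. Their cutoff versions and their discretizations on a grid have rank one and are also bounded.

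## 3 MODEL

**Mean Field Model.** We use the model of Fabian et al. (2023), with finite state and action spaces $\mathcal X$ and $\mathcal U$, times $t\in\{0,\dots,T-1\}$ and initial law $\mu_0$. A policy ensemble $\boldsymbol\pi$ measurably assigns a Markov policy $\pi^\alpha$ to each agent $\alpha\in\mathcal I$. Given state laws $\boldsymbol\mu=(\mu^\beta_t)$, agent $\alpha$ has the neighborhood MF and the normalized neighborhood distribution
$$\mathbb G^\alpha_t=\int_{\mathcal I}W(\alpha,\beta)\mu_t^\beta\,d\beta,\qquad m_t^\alpha=\mathbb G_t^\alpha/D(\alpha)\in\mathcal P(\mathcal X).$$
Under a policy $\pi$, her dynamics and return are
$$U_t\sim\pi_t(\cdot\mid X_t),\quad X_{t+1}\sim P(\cdot\mid X_t,U_t,\mathbb G^\alpha_t),\quad J_\alpha^{\boldsymbol\mu}(\pi)=\mathbb E\sum_{t=0}^{T-1}r(X_t,U_t,\mathbb G_t^\alpha).$$
Write $\Psi(\boldsymbol\pi)$ for the state laws generated when all agents follow $\boldsymbol\pi$. With $\boldsymbol\mu=\Psi(\boldsymbol\pi)$, the exploitability is
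$$\Delta J(\boldsymbol\pi)=\int_{\mathcal I}\Big[\max_{\pi}J^{\boldsymbol\mu}_\alpha(\pi)-J^{\boldsymbol\mu}_\alpha(\pi^\alpha)\Big]d\alpha .$$
We call $\boldsymbol\pi$ a graphon mean field equilibrium (GMFE) if $\Delta J(\boldsymbol\pi)=0$.

**Assumption 1** (parameter $\delta\ge0$). For all $x,u,\alpha$ and $m,m'\in\mathcal P(\mathcal X)$, writing $D=D(\alpha)$,
$$|r(x,u,Dm)|\le D,\qquad |r(x,u,Dm)-r(x,u,Dm')|\le D\|m-m'\|_1,$$
$$\|P(\cdot\mid x,u,Dm)-P(\cdot\mid x,u,Dm')\|_1\le\delta\|m-m'\|_1 .$$

The first line only fixes the unit of reward, since every Lipschitz $r$ satisfies it after division by a constant. If $D$ is bounded, every $L_P$-Lipschitz kernel satisfies the second line with $\delta=L_P\sup D$. The MF independent case is $\delta=0$.

**Monotonicity.** For ensembles $\boldsymbol\pi,\boldsymbol\pi'$ generating $\boldsymbol\mu,\boldsymbol\mu'$, define
$$\tilde d(\boldsymbol\pi,\boldsymbol\pi')=\int_{\mathcal I}\Big[J^{\boldsymbol\mu}_\alpha(\pi^\alpha)+J^{\boldsymbol\mu'}_\alpha(\pi'^\alpha)-J^{\boldsymbol\mu}_\alpha(\pi'^\alpha)-J^{\boldsymbol\mu'}_\alpha(\pi^\alpha)\Big]d\alpha,$$
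$$\operatorname{dist}(\boldsymbol\pi,\boldsymbol\pi')^2=\int_{\mathcal I}D(\alpha)\max_t\|m_t^\alpha-m_t'^\alpha\|_1^2\,d\alpha .$$

**Assumption 2** (parameter $0<\lambda\le1$). All ensembles satisfy $\tilde d(\boldsymbol\pi,\boldsymbol\pi')\le-\lambda\operatorname{dist}(\boldsymbol\pi,\boldsymbol\pi')^2$.

We call such games strongly monotone. Any two GMFEs have $\tilde d\ge0$, so they generate the same neighborhoods.

Fabian et al. (2023) ask for $\tilde d<0$ whenever $\boldsymbol\pi\ne\boldsymbol\pi'$. Taken literally, this is impossible for $|\mathcal U|\ge2$: the quantity $\tilde d$ vanishes when the neighborhoods agree, and actions at time $T-1$ change no neighborhood. We therefore read their condition as strictness whenever the neighborhoods differ, which is the most that can hold. For one population, this is the hypothesis of Pérolat et al. (2021, Theorem 2). Assumption 2 implies it.

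## 4 LEARNING LPGMFGS

**Online Mirror Descent.** OMD keeps scores $y^\alpha_{t,\tau}(x,u)$ and plays
$$\pi^\alpha_{t,\tau}(u\mid x)\propto\exp y^\alpha_{t,\tau}(x,u).$$
Let $Q^\alpha_{t,\tau}$ be the $Q$-function of $\pi^\alpha_\tau$ against $\Psi(\boldsymbol\pi_\tau)$. The continuous time version (CTOMD) and the discrete version with step sizes $\gamma_\tau\ge0$ are
$$y_\tau=y_0+\int_0^\tau Q_{\tau'}\,d\tau'\qquad\text{and}\qquad y_{\tau+1}=y_\tau+\gamma_\tau Q_\tau .$$
Unless stated otherwise, $y_0=0$. Statements about CTOMD apply to every jointly measurable solution. All proofs are in the supplementary material.

**Failure of Convergence.**

**Theorem 1.** *Let $W$ have rank one. There are $c_W,C_W,\lambda_W>0$ with the following property. For every $0<\lambda\le\lambda_W$ and $T\ge4$, there is a game with 22 states, two actions and globally Lipschitz $r,P$ that has a GMFE, satisfies Assumption 2 with $\lambda$, and satisfies Assumption 1 with $\delta=C_W\lambda$. In this game,*
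$$\Delta J(\boldsymbol\pi_\tau)\ge c_W\qquad\text{for all }\tau$$
*holds for*

1. *CTOMD;*
2. *discrete OMD with any sequence of step sizes;*
3. *CTOMD from all initial scores with $\|y_0\|_\infty\le\eta$, for some $\eta=\eta(W,\lambda)>0$.*

The graphon $W\equiv1$ is its own smoothed step graphon, so Theorem 1 disproves the conjecture in its original setting. Letting $\lambda\to0$ shows more: the hypothesis $\delta=0$ cannot be relaxed to $\delta\le\delta_0$ for any fixed $\delta_0>0$.

**A Matching Guarantee.** The hypothesis can be relaxed to a bound proportional to $\lambda$.

**Theorem 2.** *Let $W$ be any graphon as in Section 2. Suppose that the game has a GMFE $\boldsymbol\pi^*$ and satisfies Assumptions 1 and 2 with $\delta\le\lambda/(14T^5)$. Then CTOMD satisfies*
$$\int_0^\infty\operatorname{dist}(\boldsymbol\pi_\tau,\boldsymbol\pi^*)^2\,d\tau\le\frac{4T\log|\mathcal U|}{\lambda},$$
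*and both $\operatorname{dist}(\boldsymbol\pi_\tau,\boldsymbol\pi^*)$ and $\Delta J(\boldsymbol\pi_\tau)$ tend to zero.*

The condition does not involve the numbers of states and actions. It also needs no regularization, no interior equilibrium and no lower bound on visitation probabilities.

For fixed $W$ and $T$, let $\delta^*(\lambda)$ be the supremum of all $\delta$ such that CTOMD has vanishing exploitability in every game that has a GMFE and satisfies Assumptions 1 and 2. The two theorems give its order.

**Corollary 1.** *If $W$ has rank one, $T\ge4$ and $\lambda\le\lambda_W$, then*
$$\frac{\lambda}{14T^5}\le\delta^*(\lambda)\le C_W\lambda .$$

**Behavior Above the Threshold.** If CTOMD is at rest, all actions in each state have the same $Q$-value, so the policy is a GMFE. Hence the neighborhoods cannot follow a flow with two rest points. Flows without rest points face no obstruction.

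**Theorem 3.** *Let $W$ be bounded and of rank one. Let $f$ be a $C^2$ vector field on $\mathbb R^d$, let $K$ be a compact forward invariant set on which $f\ne0$, and let $z(\cdot)$ solve $\dot z=f(z)$ with $z(0)=z_0\in K$.*

*Then there is a game with $T=4$, two actions and globally Lipschitz $r,P$ that has a GMFE and satisfies Assumptions 1 and 2 for some $\delta<\infty$ and $\lambda>0$. There are also an affine map $\Theta$ and a constant $\kappa>0$ such that, under CTOMD, the neighborhood distribution at time $t=1$ satisfies*
$$\Theta(m^\alpha_{1,\tau})=z(\kappa\tau)\qquad\text{for all }\alpha\text{ and }\tau\ge0 .$$
*Every other orbit in $K$ arises in the same game from suitable initial scores. The exploitabilities of $\boldsymbol\pi_\tau$ and of the averages $\frac1\tau\int_0^\tau\boldsymbol\pi_{\tau'}\,d\tau'$ are bounded away from zero.*

For instance, embed the suspension flow of a hyperbolic toral automorphism in $\mathbb R^d$ and choose $z_0$ with a dense forward orbit. Starting from the uniform policy, CTOMD then traces a dense orbit of a flow with positive topological entropy.

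## 5 EXAMPLES

The return weights each decision by the probability of reaching it, whereas the OMD update does not. An MF dependent kernel can therefore change the speed at which a state learns while leaving all returns unchanged. The following games isolate this effect.

**Routing Games.** Partition $\{1,\dots,n\}$ into nonempty sets $E$ of early and $L$ of late decisions. The data are:

- a Lipschitz map $F\colon[-1,1]^n\to\mathbb R^n$ with modulus $\sigma>0$, meaning that $\langle a-a',F(a)-F(a')\rangle\le-\sigma|a-a'|^2$;
- Lipschitz functions $p_i\ge p_->0$ of $a_E=(a_j)_{j\in E}$ with $\sum_ip_i\le1$, where $p_i$ is constant for $i\in E$.

Let $\mathcal U=\{-1,1\}$ and $T\ge4$. The first component of a state is a clock. An agent starts in $(0,i)$ with probability $p_i$ for $i\in E$. With the remaining probability $p_\circ=1-\sum_{i\in E}p_i$, she starts in the waiting state $(0,\circ)$. The transitions are as follows.

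- From $(0,i)$, action $u$ leads to $(1,i,u)$, then to $(2,i,u)$ and $(3,i,u)$.
- From $(0,\circ)$, the agent moves to $(1,\circ)$. She is then routed to $(2,i)$, $i\in L$, with probability $p_i(\hat a_E)/p_\circ$. Otherwise she passes through $(2,\circ)$ and $(3,\circ)$.
- From $(2,i)$, action $u$ leads to $(3,i,u)$.
- All states with clock 3 lead to one absorbing state.

The vector $\hat a$ is read from the agent's neighborhood $\mathbb G$. Put $m=\mathbb G/\max(\|\mathbb G\|_1,D_0)$ and define, first for $i\in E$ and then for $i\in L$,
$$\hat a_i=\operatorname{clip}_{[-1,1]}\Big(\frac1{p_i(\hat a_E)}\sum_{t,u}u\,m(t,i,u)\Big).$$
The reward in state $(3,i,u)$ is
$$\kappa\,\|\mathbb G\|_1\,u\,F_i(\hat a)/p_i(\hat a_E),$$
and all other rewards are zero.

For an ensemble, let $a_i^\alpha$ be the mean action of agent $\alpha$ at decision $i$. Set
$$a_i=\frac1{\bar D}\int D(\alpha)a_i^\alpha\,d\alpha,\qquad \phi(s)=\frac1{\bar D}\int D(\alpha)\tanh(D(\alpha)s)\,d\alpha .$$

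**Lemma 1.** *Let $W$ have rank one. There are $\kappa,c,C>0$, depending only on $n$, $p_-$ and upper bounds for $\sup|F|$, $\operatorname{Lip}F$ and $\operatorname{Lip}p_i$, such that the following hold.*

*(a) The routing game has globally Lipschitz $r,P$ and a GMFE. It satisfies Assumptions 1 and 2 with $\delta=C\max_i\operatorname{Lip}p_i$ and $\lambda=c\sigma$.*

*(b) Its returns and exploitability are*
$$J_\alpha^{\Psi(\boldsymbol\pi)}(\pi'^\alpha)=\kappa D(\alpha)\langle a'^\alpha,F(a)\rangle,\qquad\Delta J(\boldsymbol\pi)=\kappa\bar D\big(\|F(a)\|_1-\langle a,F(a)\rangle\big).\tag{1}$$

*(c) Under CTOMD, the score of action $u$ at decision $i$ is its initial value plus $uD(\alpha)s_i$, where $s(0)=0$ and*
$$\dot s_i=\kappa F_i(a)/p_i(a_E).\tag{2}$$
*If $y_0=0$, then $a_i=\phi(s_i)$. Discrete OMD is the Euler scheme for (2) with steps $\gamma_\tau$.*

**The Counterexample.** Take $E=\{1,2\}$ and $L=\{3\}$, which gives $3+5+6+7+1=22$ states. For parameters $0<\sigma\le\varepsilon\le1/10$, put
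$$\xi_1=a_1-\tfrac12,\qquad\xi_2=\tfrac{a_2+a_3}2-\tfrac12,\qquad\zeta=\tfrac{a_2-a_3}2,$$
$$h=\varepsilon\big(a_1-\tfrac12\big)\big(a_2-\tfrac12\big),\qquad g_1=-\xi_2-\sigma\xi_1,\qquad g_2=\xi_1-\sigma\xi_2 .$$
The game in Theorem 1 is the routing game with
$$p=\frac15\big(2,\ 1,\ 1-2h\big),\qquad F=\frac15\Big(2g_1,\ \ \frac{g_2}{1-h}-\zeta,\ \ \frac{(1-2h)g_2}{1-h}+\zeta\Big).\tag{3}$$

The field $g$ is a rotation with damping $\sigma$. The routing modulates the learning speed twice per revolution, with amplitude of order $\varepsilon$. As in classical parametric resonance, this feeds the oscillation once $\varepsilon$ exceeds a constant multiple of $\sigma$.

The returns in (1) do not depend on $p$. Replacing $p_3$ by $1/5$ thus gives a game with exactly the same returns and with $\delta=0$, in which CTOMD converges by Theorem 2. No condition on the returns alone can distinguish these two games.

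## 6 CONCLUSION

Monotonicity does not make OMD converge when the transitions depend on the MF. For a fixed rank one graphon and a fixed horizon $T\ge4$, CTOMD tolerates a dependence of exactly the order $\lambda$ as $\lambda\to0$. Without a bound on the dependence, it can be chaotic.

We have not determined the optimal dependence of the threshold on $T$, and our positive result covers continuous time only. Our examples concern OMD and are not hardness results for other algorithms. It would be interesting to find structural properties of epidemic kernels that explain the convergence observed in the cyber security model.

# SUPPLEMENTARY MATERIAL

## A OVERVIEW

Section B proves Lemma 1, and Sections C, D and E prove Theorems 1, 2 and 3. Auxiliary notation is local to each section. We use four standard facts.

- **Performance difference** (Kakade and Langford, 2002). In a fixed finite horizon decision process,
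$$V_t^{\pi'}(x)-V_t^\pi(x)=\mathbb E^{\pi'}\Big[\sum_{k\ge t}\langle\pi'_k-\pi_k,Q_k^\pi\rangle(X_k)\ \Big|\ X_t=x\Big].$$
- **Hardy's inequality.** If $\bar e(\tau)=\frac1\tau\int_0^\tau e$, then $\|\bar e\|_{L^2(0,S)}\le2\|e\|_{L^2(0,S)}$.
- **Barbalat's lemma.** A uniformly continuous, square integrable function on $[0,\infty)$ tends to zero.
- **McShane's extension.** A real Lipschitz function on a subset of Euclidean space extends to the whole space with the same Lipschitz constant.

The function $\phi$ is an odd, strictly increasing, uniformly continuous bijection from $\mathbb R$ onto $(-1,1)$. It is smooth with $\phi'>0$ on $(0,\infty)$, because $w^k\tanh^{(k)}(w)$ is bounded for each $k\ge1$. If $D$ is bounded, this holds on all of $\mathbb R$, and $\phi$ is Lipschitz.

## B PROOF OF LEMMA 1

**Regularity.** The vector $\hat a$ is a bounded Lipschitz function of the subprobability vector $m$, and so is $F_i(\hat a)/p_i(\hat a_E)$. The bounds depend only on the listed quantities. A small $\kappa$ therefore gives the reward conditions in Assumption 1.

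The kernel depends on $m$ only in the state $(1,\circ)$. There its $\ell^1$ variation is at most
$$\frac2{p_\circ}\sum_{i\in L}|p_i(\hat a_E)-p_i(\hat a'_E)|.$$
Since $p_\circ\ge p_-$, this gives the stated $\delta$. The map $\mathbb G\mapsto m$ has local Lipschitz constant at most $2/\max(\|\mathbb G\|_1,D_0)$, so both $P$ and $r$ are globally Lipschitz in $\mathbb G$.

**Returns.** Since $W$ has rank one, all agents see the same distribution $m_t=\bar D^{-1}\int D(\beta)\mu_t^\beta\,d\beta$. For $i\in E$ and $t=1,2,3$,
$$m_t(t,i,u)=p_i\,(1+ua_i)/2,$$
so $\hat a_E=a_E$ at these times. Every agent thus reaches a late decision $i$ with probability $p_i(a_E)$. Hence $m_3(3,i,u)=p_i(a_E)(1+ua_i)/2$, and $\hat a=a$ at time 3.

A deviating agent also reaches decision $i$ with probability $p_i(a_E)$. This factor cancels the denominator in her reward, which proves the first formula in (1). Maximizing over $a'^\alpha\in[-1,1]^n$ and integrating proves the second.

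**Monotonicity and existence.** By (1),
$$\tilde d(\boldsymbol\pi,\boldsymbol\pi')=\kappa\bar D\langle a-a',F(a)-F(a')\rangle\le-\kappa\bar D\sigma|a-a'|^2 .$$
Each $m_t$ is a Lipschitz function of $a$, so $\operatorname{dist}(\boldsymbol\pi,\boldsymbol\pi')^2\le C'\bar D|a-a'|^2$. This proves Assumption 2.

By Brouwer's theorem, the map $a\mapsto\operatorname{clip}(a+F(a))$ has a fixed point in $[-1,1]^n$. There $a_iF_i(a)=|F_i(a)|$ for all $i$. By (1), any ensemble with $a^\alpha\equiv a$ is a GMFE.

**Dynamics.** The $Q$-value of action $u$ at decision $i$ is $\kappa D(\alpha)uF_i(a)/p_i(a_E)$. This gives (2) and its Euler scheme. For $y_0=0$, the softmax has mean action $\tanh(D(\alpha)s_i)$, so $a_i=\phi(s_i)$. The remaining scores do not influence $a$. The right side of (2) is bounded and continuous in $s$, so global solutions exist. ∎

## C PROOF OF THEOREM 1

We use (3) with $\sigma=\theta\varepsilon$. The constant $\theta=\theta(W)\in(0,1]$ is fixed in Step 3, and $\varepsilon$ is then taken sufficiently small.

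**Step 1: The game is strongly monotone.** Since $|h|<1/4$, we have $p_i\ge1/10$ and $\sum_ip_i\le1$. Put $k=hg_2/(1-h)$. Then
$$F_1=\tfrac25g_1,\qquad F_2+F_3=\tfrac25g_2,\qquad F_2-F_3=\tfrac25(k-\zeta).$$
Writing $\Delta$ for differences between two points of the cube, we obtain
$$\langle\Delta a,\Delta F\rangle=\tfrac25\big[-\sigma|\Delta\xi|^2-(\Delta\zeta)^2+\Delta\zeta\,\Delta k\big].$$
There is an absolute constant $C_0$ with $(\Delta k)^2\le C_0\varepsilon^2(|\Delta\xi|^2+(\Delta\zeta)^2)$. For small $\varepsilon$, we have $C_0\varepsilon^2\le\sigma$. The inequality $\Delta\zeta\,\Delta k\le\frac12(\Delta\zeta)^2+\frac12(\Delta k)^2$ then gives
$$\langle\Delta a,\Delta F\rangle\le-\tfrac\sigma5\big(|\Delta\xi|^2+(\Delta\zeta)^2\big)\le-\tfrac\sigma{10}|\Delta a|^2 .$$

Lemma 1 now applies with absolute constants. It yields $\lambda=c\,\theta\varepsilon$ and $\delta=C\varepsilon$ for absolute $c,C>0$. Thus every small $\lambda$ occurs, with $\delta=C_W\lambda$.

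**Step 2: Reduction to the plane.** Equation (2) reads
$$\dot s_1=\kappa g_1,\qquad\dot s_2=\kappa\Big(\frac{g_2}{1-h}-\zeta\Big),\qquad\dot s_3=\kappa\Big(\frac{g_2}{1-h}+\frac\zeta{1-2h}\Big).\tag{4}$$
Since $\zeta$ has the sign of $s_2-s_3$, the quantity $(s_2-s_3)^2$ is nonincreasing. It starts at zero, so $s_2=s_3$ at all times. In discrete time, the same identity follows by induction.

From now on, write $s=(s_1,s_2)$, so that $\xi_i=\phi(s_i)-\frac12$. The dynamics are $\dot s=\kappa v(s)$ or its Euler scheme, where
$$v=\Big(-\xi_2-\sigma\xi_1,\ \frac{\xi_1-\sigma\xi_2}{1-\varepsilon\xi_1\xi_2}\Big)=\big(-\xi_2,\ \xi_1+\varepsilon\xi_1^2\xi_2\big)+O(\sigma+\varepsilon^2).\tag{5}$$
The error is uniform on $\mathbb R^2$.

**Step 3: A barrier around the equilibrium.** Let $s^*=\phi^{-1}(1/2)>0$ and define
$$\Phi(w)=\int_{s^*}^w\big(\phi-\tfrac12\big),\qquad H(s)=\Phi(s_1)+\Phi(s_2),\qquad H_0=\Phi(0)/4 .$$
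The function $H$ is nonnegative and convex, grows linearly at infinity, and has $\nabla H=\xi$. Since $\Phi\ge4H_0$ on $(-\infty,0]$, the set $K=\{H\le3H_0\}$ is a compact convex subset of $(0,\infty)^2$. Hence $0<b_-\le\phi'(s_i)\le b_+$ on $K$, for constants depending only on $W$.

Let $R=\xi_1^3\xi_2-\xi_1\xi_2^3$. On $K$,
$$\begin{aligned}\langle\nabla R,(-\xi_2,\xi_1)\rangle&=\phi'(s_1)(\xi_2^4-3\xi_1^2\xi_2^2)+\phi'(s_2)(\xi_1^4-3\xi_1^2\xi_2^2)\\&\ge b_-(\xi_1^4+\xi_2^4)-6b_+\xi_1^2\xi_2^2 .\end{aligned}$$
By (5), $\langle\nabla H,v\rangle=\varepsilon\xi_1^2\xi_2^2+O(\sigma+\varepsilon^2)$. Therefore $V=H+\varepsilon R/(6b_+)$ satisfies
$$\langle\nabla V,v\rangle\ge\frac{\varepsilon b_-}{6b_+}(\xi_1^4+\xi_2^4)-C_1(\sigma+\varepsilon^2)\qquad\text{on }K,$$
where $C_1$ depends only on $W$.

On the compact annulus $\mathcal A=\{H_0/2\le H\le3H_0\}$, the first term is at least $c_1\varepsilon$ for some $c_1=c_1(W)>0$. Fix $\theta=\min\{1,c_1/(4C_1)\}$. For small $\varepsilon$,
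$$\langle\nabla V,v\rangle\ge c_1\varepsilon/2\qquad\text{on }\mathcal A.\tag{6}$$

Decreasing $\varepsilon$ further, we have $|V-H|<H_0/2$ on $K$. We may also assume that $V$ is convex on $K$, because $\nabla^2H\succeq b_-I$ there. The open set $B=\{s\in K:V(s)<H_0\}$ satisfies
$$\{H\le H_0/2\}\subset B\subset\{H<3H_0/2\}.$$
The starting point lies outside $B$, since $H(0)=8H_0$.

**Step 4: OMD never enters $B$.** On $\partial B\subset\mathcal A$, we have $V=H_0$, and $V$ strictly increases along $v$ by (6). A continuous trajectory therefore cannot enter $B$.

For discrete time, suppose that $s\notin B$ and $s'=s+\gamma v(s)\in B$ for some $\gamma>0$. If $s\in K$, then $s\in\mathcal A$. Convexity and (6) give $V(s')\ge V(s)\ge H_0$, a contradiction.

If $s\notin K$, then $H(s')\le H(s)/2$. Outside $K$, we have $H(s)\ge c_2(1+|s|)$, and $s'$ lies in the bounded set $K$. Convexity of $H$ yields
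$$\langle\xi(s),s-s'\rangle\ge H(s)-H(s')\ge c_3|s-s'|,$$
where $c_2,c_3>0$ depend only on $W$. Also $|\xi|$ is bounded below outside $K$, so (5) gives $|\langle\xi,v\rangle|\le C_2\varepsilon|v|$ there, with $C_2=C_2(W)$. Since $s'-s$ is a nonzero multiple of $v(s)$, we obtain $c_3\le C_2\varepsilon$. This is false for small $\varepsilon$.

**Step 5: Exploitability.** When $a_2=a_3$, the numbers $F_2$ and $F_3$ have the same sign and sum to $\frac25g_2$. Hence
$$\|F\|_1-\langle a,F\rangle=\tfrac25\Big(\|g\|_1-\tfrac12(g_1+g_2)+\sigma|\xi|^2\Big)\ge\tfrac15\|g\|_1\ge\tfrac15|\xi| .$$
Outside $B$, we have $H>H_0/2$, so $|\xi|$ is bounded below by a constant depending only on $W$. Together with (1), this proves claims 1 and 2.

**Step 6: Perturbed initial scores.** If $\|y_0\|_\infty\le\eta$, then (4) still holds with $s(0)=0$, and
$$\phi(s_i-\eta/D_0)\le a_i\le\phi(s_i+\eta/D_0).$$
Thus $\zeta$ has the sign of $s_2-s_3$ whenever $|s_2-s_3|>2\eta/D_0$. By (4), it follows that $|s_2-s_3|\le2\eta/D_0$ at all times.

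Uniform continuity of $\phi$ gives $a=(\phi(s_1),\phi(s_2),\phi(s_2))+o(1)$ as $\eta\to0$, uniformly in time. Both the planar velocity and the exploitability therefore differ from their expressions above by $o(1)$. For small $\eta$, inequality (6) still prevents entry into $B$. Claim 3 follows after halving $c_W$. ∎

## D PROOF OF THEOREM 2

The Lyapunov argument of Pérolat et al. (2021) weights the states by their equilibrium law. For $\delta>0$, these are no longer the weights in the performance difference identity. We control the resulting error by a pointwise bound on suboptimality, followed by Hardy's inequality. The combination of statewise regret with the performance difference identity goes back to Even-Dar et al. (2009).

**Preliminaries.** Put $A=\log|\mathcal U|$. At states that an agent reaches with probability zero in equilibrium, replace $\pi^*$ by the first optimal action. This does not change $\boldsymbol\mu^*=\Psi(\boldsymbol\pi^*)$, and it makes $\pi^*$ optimal from every time and state.

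Fix an agent $\alpha$, write $D=D(\alpha)$, and divide her rewards by $D$. We use the following normalized quantities:

- $q_\tau$ is the $Q$-function of $\pi_\tau$ against the current MF, so that $y_\tau=D\int_0^\tau q_{\tau'}\,d\tau'$;
- $\tilde q_\tau,\tilde v_\tau$ are the $Q$-function and value function of $\pi_\tau$ against $\boldsymbol\mu^*$;
- $q^*,v^*$ are the optimal ones against $\boldsymbol\mu^*$.

Define
$$e=\max_t\|m^\alpha_{t,\tau}-m_t^{*\alpha}\|_1,\qquad\bar e=\frac1\tau\int_0^\tau e\,d\tau',\qquad b=\max_{t,x}(v_t^*-\tilde v_{t,\tau})(x)\in[0,2T].$$

Normalized values are bounded by $T$. By Assumption 1 and backward induction, exchanging the current MF for $\boldsymbol\mu^*$ changes the $Q$-function of any fixed policy by at most $T(1+\delta T)e\le2Te$. In particular,
$$\|q_\tau-\tilde q_\tau\|_\infty\le2Te.\tag{7}$$
At every $(t,x)$, the derivative of $\log\sum_u\exp y_\tau(u)$ is $D\langle\pi_\tau,q_\tau\rangle$. This gives the regret bound
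$$D\int_0^\tau\langle\pi^*-\pi_{\tau'},q_{\tau'}\rangle\,d\tau'=\langle\pi^*,y_\tau\rangle-\log\sum_u\exp y_\tau(u)+A\le A.\tag{8}$$

**Lemma 2.** *For every agent and every $\tau>0$,*
$$b\le T^2\min\Big\{2,\frac A{D\tau}\Big\}+4T^3\bar e .$$

*Proof.* Let $\beta=A/(D\tau)+4T\bar e$. By (7) and (8), the average of $\langle\pi^*-\pi_{\tau'},\tilde q_{\tau'}\rangle$ over $\tau'\in[0,\tau]$ is at most $\beta$ at every $(t,x)$.

Apply the performance difference identity against $\boldsymbol\mu^*$ with $\pi'=\pi^*$. Its state weights do not depend on $\tau'$. Hence the average of $v_t^*-\tilde v_{t,\tau'}$ is at most $(T-t)\beta$, and
$$0\le q^*-\frac1\tau\int_0^\tau\tilde q_{\tau'}\,d\tau'\le(T-1)\beta .$$
By (7), the normalized score $w=y_\tau/(D\tau)$ satisfies
$$-2T\bar e\le q^*-w\le(T-1)\beta+2T\bar e .$$

The softmax has entropy at most $A$, which implies $\max_uw(u)-\langle\pi_\tau,w\rangle\le A/(D\tau)$. At every $(t,x)$, we conclude that
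$$v^*-\langle\pi_\tau,q^*\rangle\le\frac A{D\tau}+4T\bar e+(T-1)\beta=T\beta .$$
Backward induction gives $b\le T^2\beta$. Together with $b\le2T$, this proves the lemma. ∎

For $S<\infty$, write $\|\cdot\|$ for the $L^2$ norm on $\mathcal I\times[0,S]$ with measure $D(\alpha)\,d\alpha\,d\tau$. The norm $\|e\|$ is finite because $e\le2$. For each agent,
$$\int_0^\infty D\min\{2,A/(D\tau)\}^2\,d\tau=4A .$$
Lemma 2 and Hardy's inequality therefore give
$$\|b\|\le2T^2\sqrt A+8T^3\|e\|.\tag{9}$$

**The integral bound.** Let $g_t(x)=\langle\pi_t^*-\pi_{t,\tau},q_{t,\tau}\rangle(x)$. Both $\langle\pi^*,\tilde q_\tau\rangle$ and $\langle\pi_\tau,\tilde q_\tau\rangle$ lie in $[v^*-b,v^*]$. By (7),
$$|g_t(x)|\le b+4Te .$$

Let $\nu_t$ be the state law of the agent when she follows $\pi^*$ against the current MF $\boldsymbol\mu_\tau$. Assumption 1 and induction give $\|\nu_t-\mu_t^*\|_1\le t\delta e$. The performance difference identity, the optimality of $\boldsymbol\pi^*$ against $\boldsymbol\mu^*$, and Assumption 2 yield
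$$\begin{aligned}\int D\sum_t\langle\nu_t,g_t\rangle\,d\alpha&=\int\big[J_\alpha^{\boldsymbol\mu_\tau}(\pi^{*\alpha})-J_\alpha^{\boldsymbol\mu_\tau}(\pi_\tau^\alpha)\big]d\alpha\\&\ge-\tilde d(\boldsymbol\pi_\tau,\boldsymbol\pi^*)\ \ge\ \lambda\int De^2\,d\alpha .\end{aligned}$$
The weights $\mu_t^*$ do not depend on $\tau$, so (8) gives
$$\int_0^S\!\!\int D\sum_t\langle\mu_t^*,g_t\rangle\,d\alpha\,d\tau\le TA .$$

Integrate the first of these inequalities over $[0,S]$ and subtract the second. By Cauchy–Schwarz and (9),
$$\begin{aligned}\lambda\|e\|^2&\le TA+\tfrac12T^2\delta\,\|e\|\big(\|b\|+4T\|e\|\big)\\&\le TA+T^4\delta\sqrt A\,\|e\|+6T^5\delta\|e\|^2\\&\le2TA+7T^5\delta\|e\|^2 .\end{aligned}$$
The last line uses $T^4\sqrt A\,\|e\|\le T^5\|e\|^2+T^3A/4$ and $\delta T^2\le1$. Since $7T^5\delta\le\lambda/2$, we obtain $\|e\|^2\le4TA/\lambda$. Letting $S\to\infty$ proves the integral bound.

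**Last-iterate convergence.** Put $\mathcal E(\tau)=\int De\,d\alpha$. Since $\mathcal E^2\le\bar D\int De^2\,d\alpha$, this function is square integrable.

To prove uniform continuity, fix $\tau,\tau'$ and let $N_t=\int D\|\mu^\alpha_{t,\tau}-\mu^\alpha_{t,\tau'}\|_1\,d\alpha$. Symmetry of $W$ gives
$$\int D\|m^\alpha_{t,\tau}-m^\alpha_{t,\tau'}\|_1\,d\alpha\le N_t,$$
so $|\mathcal E(\tau)-\mathcal E(\tau')|\le\sum_tN_t$. The scores move at speed at most $DT$. Hence $N_0=0$ and
$$N_{t+1}\le(1+\delta)N_t+\int D\min\{2,\,2DT|\tau-\tau'|\}\,d\alpha .$$
The last integral tends to zero with $|\tau-\tau'|$ by dominated convergence. Thus $\mathcal E$ is uniformly continuous, and Barbalat's lemma gives $\mathcal E(\tau)\to0$.

Finally, $\operatorname{dist}(\boldsymbol\pi_\tau,\boldsymbol\pi^*)^2\le2\mathcal E(\tau)$. The estimate preceding (7) and Lemma 2 give
$$\Delta J(\boldsymbol\pi_\tau)\le\int D(b+4Te)\,d\alpha\le\frac{T^2A}\tau+\frac{4T^3}\tau\int_0^\tau\mathcal E+4T\mathcal E(\tau)\longrightarrow0 .\qquad∎$$

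## E PROOF OF THEOREM 3

We first lift the flow so that it makes an acute angle with a strongly monotone field. Routing probabilities then convert one field into the other. The lift is in the spirit of Tao (2017), who embeds flows using one-forms that are positive along them. The matrix decomposition in Step 2 is a standard device from Nash (1954).

**Step 1: The lift.** Let $k=2d+1$ and define
$$Z(z)=\big(z,\ f(z),\ \langle z,f(z)\rangle\big)\in\mathbb R^k,\qquad w(z)=Z'(z)f(z).$$
Thus $w$ is the velocity of the lifted flow. On $\mathbb R^d\times\mathbb R^d\times\mathbb R$, consider the affine field
$$S(Y)=(Y_2,-Y_1,1)-\sigma Y .$$
It satisfies $\langle Y-Y',S(Y)-S(Y')\rangle=-\sigma|Y-Y'|^2$. For $\sigma=0$,
$$\langle S(Z),w\rangle=|f|^2-\langle z,f'f\rangle+\big(|f|^2+\langle z,f'f\rangle\big)=2|f|^2>0\qquad\text{on }K.$$
Fix $\sigma>0$ so small that, on $K$, we still have $\langle S(Z),w\rangle>0$ and the last coordinate of $S(Z)$ is at least $1/2$.

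**Step 2: Positive weights.** With $S=S(Z(z))$, the matrix
$$M(z)=\frac{SS^\top}{\langle S,w\rangle}+I-\frac{ww^\top}{|w|^2}$$
is positive definite, is Lipschitz on $K$, and satisfies $Mw=S$. We claim that there are vectors $b_1,\dots,b_N$ and Lipschitz functions $\omega_j>0$ on $K$ such that
$$M(z)=\sum_{j=1}^N\omega_j(z)\,b_jb_j^\top.\tag{10}$$

The matrices $bb^\top$ with $b=e_i$ or $b=e_i+e_l$, $i<l$, form a basis of the symmetric matrices, and their sum is positive definite. By a congruence, every positive definite $M_0$ is therefore the sum of a basis of matrices of the form $bb^\top$. The coordinates in that basis are linear and are positive near $M_0$.

A finite smooth partition of unity now gives vectors $b_j$ and smooth functions $\omega_j^0\ge0$ with $M'=\sum_j\omega_j^0(M')b_jb_j^\top$ for all $M'$ near the compact set $M(K)$. For small $\eta>0$, the functions
$$\omega_j=\eta+\omega_j^0\Big(M-\eta\sum_lb_lb_l^\top\Big)$$
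satisfy (10).

The vectors $b_j$ span $\mathbb R^k$ because $M$ is invertible. Rescaling them and the $\omega_j$, we may assume that
$$\iota_j(z):=\langle b_j,Z(z)-Z(z_0)\rangle\in[-\tfrac12,\tfrac12]\qquad\text{on }K.$$

**Step 3: Routing probabilities.** Take $n=2N$, $E=\{1,\dots,N\}$ and $b_{N+j}=b_j$. Let $\mathsf B$ be the $n\times k$ matrix with rows $b_i^\top$, so that $\iota(z)=\mathsf B(Z(z)-Z(z_0))$. Since $b_1,\dots,b_N$ span, $z$ is an affine function of the early coordinates $\iota_E(z)$.

The function $\psi=\phi'\circ\phi^{-1}$ is positive and Lipschitz on $[-\frac12,\frac12]$. Choose $c,p_->0$ such that $2p_-\le c\,\omega_j\psi(\iota_j)\le1/N$ on $K$ for all $j\le N$, and put
$$p_j=p_-,\qquad p_{N+j}=c\,\omega_j\psi(\iota_j)-p_- .$$
Each $p_{N+j}$ is a Lipschitz function of $\iota_E(z)$. Extend it to $[-1,1]^E$ and clip it to $[p_-,1/N-p_-]$. Then $\sum_ip_i\le1$ everywhere.

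On $K$, define $\hat F_i=p_i\langle b_i,w\rangle/\psi(\iota_i)$ for $i\le n$. By (10),
$$\mathsf B^\top\hat F=cMw=cS(Z).\tag{11}$$

**Step 4: A monotone extension.** Let $\mathsf B^+=(\mathsf B^\top\mathsf B)^{-1}\mathsf B^\top$. Then $\mathsf N=I-\mathsf B\mathsf B^+$ is the orthogonal projection onto $\ker\mathsf B^\top$. Choose a Lipschitz map $g\colon\mathbb R^k\to\mathbb R^n$ with $g(Z(z)-Z(z_0))=\hat F(z)$ on $K$, and set
$$F(a)=c\,(\mathsf B^+)^\top S\big(Z(z_0)+\mathsf B^+a\big)+\mathsf Ng(\mathsf B^+a)-\Lambda\mathsf Na,\qquad\Lambda=1+\frac{(\operatorname{Lip}g)^2}{2c\sigma}.$$
By (11), $F(\iota(z))=\hat F(z)$ on $K$. For any two points of the cube,
$$\begin{aligned}\langle\Delta a,\Delta F\rangle&\le-c\sigma|\mathsf B^+\Delta a|^2+\operatorname{Lip}g\,|\mathsf B^+\Delta a|\,|\mathsf N\Delta a|-\Lambda|\mathsf N\Delta a|^2\\&\le-\tfrac{c\sigma}2|\mathsf B^+\Delta a|^2-|\mathsf N\Delta a|^2 .\end{aligned}$$
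The last form is negative definite because $\Delta a=\mathsf B\mathsf B^+\Delta a+\mathsf N\Delta a$. Hence Lemma 1 applies to $(F,p)$ and provides the game and the constant $\kappa$.

**Step 5: The trajectory.** The functions $s_i(\tau)=\phi^{-1}(\iota_i(z(\kappa\tau)))$ start at zero and satisfy
$$\dot s_i=\kappa\langle b_i,w\rangle/\psi(\iota_i)=\kappa F_i/p_i .$$
Since $D$ is bounded, equation (2) has a Lipschitz right side, so this is its only solution. Thus $a(\tau)=\iota(z(\kappa\tau))$. The point $z$ is affine in $a_E$, and $a_E$ is linear in $m_1$, which defines $\Theta$. For another starting point $z_1\in K$, the same argument applies with initial scores $uD(\alpha)\phi^{-1}(\iota_i(z_1))$ at decision $i$.

Finally, the mean action vectors of all these policies and of their time averages lie in the convex hull of $\iota(K)$. On this hull, we have $\|a\|_\infty\le1/2$, and
$$\mathsf B^\top F(a)=cS\big(Z(z_0)+\mathsf B^+a\big)$$
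has last coordinate at least $c/2$. Therefore $\|F(a)\|_1$ is bounded below there by a positive constant. By (1), so is $\Delta J\ge\frac12\kappa\bar D\|F(a)\|_1$. ∎
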